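# When Does Sequential Regression Imputation Make Its Own Regressions Compatible?

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential regression (chained equations) algorithm fits each conditional model separately and never imposes compatibility. For some model sequences the fitted models are compatible anyway, whatever the data. We determine when this happens, for data in which each subject misses at most one value. For analytic parametric models that include independence, it happens exactly when the models define a joint family with separable marginal parameters. Necessity holds even if improper joint densities are allowed and compatibility is required only near one data set with no fitted association. The results also apply to a single pair of regressions in an otherwise arbitrary sequence. Whatever their response distributions and links, two regressions with intercepts agree automatically only if their association is carried by normal statistics and finite classifications. For the usual generalized linear models we give the complete list. Other possibly compatible sequences have, at almost every parameter value, an incompatibility of the same order as the sampling error, even when every model is correct.

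Key Words: Chained equations; Compatible conditionals; Cuts; Generalized linear models; Missing data; Non-informative margins; Separable marginal parameters

## 1 Introduction

### 1.1 Background

Let $Y_1,\ldots,Y_p$ be variables with missing values. Sequential regression imputation (Raghunathan et al, 2001) cycles through models $m_i(y_i\mid y_{[-i]},\theta_i)$, refitting each one and redrawing the missing values of its response. Even when the model families contain the conditionals of a joint distribution, they do so only under constraints linking the $\theta_i$. The algorithm ignores these constraints.

Zhu and Raghunathan (2015), abbreviated ZR, observed that the limit sometimes satisfies them nonetheless. Their Theorems 2 and 4 cover sequences with *separable marginal parameters*, in which each conditional distribution varies freely of the corresponding marginal. They also show by simulation that two Poisson regressions can settle on unequal slopes.

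The contrast is already visible in six complete records: $(0,0)$, $(0,1)$, $(1,1)$ and three copies of $(1,0)$. The two logistic regressions both have slope $\log(1/3)$. The two Poisson regressions have slopes $\log(1/2)$ and $\log(2/3)$.

We ask which regressions make themselves compatible. The answer is not obviously "the separable ones". ZR's opening example consists of two exponential regressions through the origin. Its two slopes always have the same limit, although no joint distribution exists. We show that this cannot occur once independence is an interior point of the models, and we then identify the regressions that remain.

Earlier work on imputation gives sufficient conditions and examples. Separability goes back to Anderson (1957). Hughes et al (2014) showed that a Bayesian version of it makes chained equations equivalent to joint modeling. They verified it for normal and certain log-linear models, and showed that it fails for a linear regression paired with a logistic one. Seaman and Hughes (2018) studied the resulting loss of efficiency. Liu et al (2014) showed that compatibility of the model *families* is typically necessary for agreement with a Bayesian joint model. Our question concerns the *fitted* models.

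Separable margins are the cuts of Barndorff-Nielsen (1978). Related classifications are known within natural exponential families (Bar-Lev et al, 1994) and hierarchical log-linear models (Asmussen and Edwards, 1983). Those results start from a joint exponential family and a property of its margins. We assume only that separately fitted regressions agree.

Section 2 gives the definitions. Section 3 treats a pair of regressions with arbitrary covariates, and Section 4 specializes to generalized linear models. Section 5 treats whole sequences and sampling error. Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Self-Compatible Model Sequences

Each $m_i$ is a density with respect to a $\sigma$-finite measure $\nu_i$ on the range of $Y_i$. We assume the following throughout.

**R1.** The density $m_i$ is strictly positive, measurable in $y$, and real analytic in $\theta_i$ on a connected open set $\Theta_i\subset\mathbb R^{d_i}$. Its score $u_i(y,\theta_i)=\partial\log m_i/\partial\theta_i$ has conditional mean zero under $m_i$.

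**R2.** There is an *independence point* $\theta^0$ at which each $m_i$ equals a density $q_i^0(y_i)$. At $\theta^0$, with expectations under $f^0=\prod_iq_i^0$, the matrix $I_i=E(u_iu_i^T)=-E(\partial u_i/\partial\theta_i)$ is finite and nonsingular.

A covariate that is never missing is included by giving it a fixed density $q_i^0$ and $d_i=0$. Let $B$ be a set of at least two indices, and let $v$ denote the variables outside $B$. Fix a reference point $y^*$ and, suppressing the other arguments, put
$$\Delta_{ij}h=h(y_i,y_j)-h(y_i^*,y_j)-h(y_i,y_j^*)+h(y_i^*,y_j^*).$$
Thus $\Delta_{ij}\log m_i$ is the log odds ratio function that model $i$ assigns to $(Y_i,Y_j)$.

> **Definition 1 (Compatible Parameter Values):** The set $C_B$ consists of the values $\theta_B=(\theta_i)_{i\in B}$ for which $\Delta_{ij}\log m_i\equiv\Delta_{ij}\log m_j$ for all distinct $i,j\in B$.

This is functional compatibility (Hobert and Casella, 1998): there is a positive function $f_\theta$ proportional to $m_i$ in $y_i$ for every $i\in B$. For $B=\{1,\ldots,b\}$, a telescoping argument shows that Brook's (1964) formula
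$$f_\theta(y)=\prod_{k\le b}\frac{m_k(y_k\mid y_1,\ldots,y_{k-1},y^*_{k+1},\ldots,y_b^*,v)}{m_k(y_k^*\mid y_1,\ldots,y_{k-1},y^*_{k+1},\ldots,y_b^*,v)}\tag{1}$$
gives such a function. It is unique up to a factor depending on $v$. If it is integrable in $y_B$ for every $v$, we normalize it and call it a *joint member*. We write $f_{[-i]}=\int f\,d\nu_i$.

The data are described by a distribution $P$ on records with at most one missing value. It may be a weighted finite sample or a population, and we assume nothing about the missing data mechanism. Let $u$ be the stacked score. For a record $o$, put $\bar u(o,\theta)=u(y,\theta)$ if $o=y$ is complete, and $\bar u(o,\theta)=\int u\,m_j\,d\nu_j$ if $Y_j$ is missing. The fixed points of ZR's asymptotic algorithm are the roots of
$$\Psi(\theta)=\int\bar u(o,\theta)\,P(do).$$
By R1, records missing $Y_i$ contribute nothing to the $i$th equation.

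Call $P$ *null* if $\Psi$ is analytic near $\theta^0$ and has a root there with nonsingular Jacobian. A finite null data set of complete records always exists, because the $f^0$-mean of $(u,\partial u/\partial\theta)$ at $\theta^0$ is a convex combination of finitely many of its values. We denote it by $P_0$. Its Jacobian is $-\operatorname{diag}(I_i)$.

> **Definition 2 (Self-Compatible Models):** Let $P$ be null. For complete records $y^1,\ldots,y^k$, let $\theta(w)$ be the root near $\theta^0$ of
> $$\Psi(\theta)+\sum_aw_au(y^a,\theta)=0.\tag{2}$$
> The models in $B$ are self-compatible at $P$ if, for every such list, $\theta_B(w)\in C_B$ for all sufficiently small $w\ge0$. They are self-compatible if this holds at every null $P$.

The requirement is deliberately weak. It concerns only data with little fitted association, and it allows improper joint densities.

> **Definition 3 (Locally Separable Models):** The models in $B$ are locally separable if every $\theta_B\in C_B$ near $\theta_B^0$ defines a joint member $f$, and the following holds. For each $i\in B$ and each $\theta_i'$ near $\theta_i^0$, the density $m_i(\theta_i')f_{[-i]}$ is again a joint member, whose parameter tends to $\theta_B^0$ as $(\theta_i',\theta_B)\to(\theta_i^0,\theta_B^0)$.

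This is a local form of ZR's separability, together with the requirement that no regression has parameters beyond those of the joint family.

Finally, let $\mathcal U_B(\theta)$ be the linear span of the vectors $u_B(y,\theta_B)$ as $y$ varies, and let $r_B(\theta)$ be its dimension. Equivalently, $r_B(\theta)$ is the number of linearly independent functions of $y$ among the score components.

## 3 A Pair of Regression Models

Take $B=\{1,2\}$. The other variables may be fully observed or imputed by any models satisfying R1 and R2.

**Theorem 1.** *The following are equivalent.*

*(a) The models in $B$ are self-compatible at one null $P$ in which no variable outside $B$ is missing.*

*(b) They are self-compatible.*

*(c) Near $\theta_B^0$, the set $C_B$ is an analytic submanifold, and $r_B=\dim C_B$ at each of its points.*

*(d) They are locally separable.*

The implication from (d) to compatibility is essentially ZR's Theorem 2. The converse produces a proper joint distribution, although none was assumed. The equivalence of (a) and (b) shows that missing values can neither create nor destroy the property. The proof is in Part 1 of the Appendix.

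**Example 1 (Two Poisson Regression Models):** With a common slope $\gamma$, the scores are $(1,y_2)(y_1-e^{\alpha_1+\gamma y_2})$ and $(1,y_1)(y_2-e^{\alpha_2+\gamma y_1})$. Here $\dim C_B=3$, but $r_B=4$ whenever $\gamma\ne0$. The pair is not self-compatible.

We now require the models to be regressions with intercepts.

**R3.** For $i\in B$, $m_i=q_i(y_i\mid\eta_i(y_{[-i]},\theta_i))$. The response density $q_i(y_i\mid\eta)$ is positive and analytic in $\eta$ on an open set, and $\eta_i$ is analytic in $\theta_i$. Moreover $\theta_i=(\alpha_i,\beta_i)$, with $\eta_i(y_{[-i]},(\alpha_i,0))\equiv\alpha_i$ and $\theta_i^0=(\eta_i^0,0)$.

The vector $\eta$ may contain location, dispersion and shape parameters, each depending nonlinearly on the predictors. No exponential family form is assumed.

**Theorem 2.** *Suppose that R3 holds and the pair is self-compatible. Then there are vector statistics $Z_i(y_i)$ and $W_i(y_i)$, possibly empty, with the following properties.*

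1. *The components of $(Z_i,W_i)$ are linearly independent, and $W_i$ takes finitely many values.*
2. *Under $q_i(\cdot\mid\eta)$, for all $\eta$ near $\eta_i^0$, $Z_i$ is nondegenerate normal and independent of $W_i$.*
3. *For $i=1,2$, every $\theta_i\in\Theta_i$ and every $v$, there are matrices $\Gamma$ and $\Lambda$ such that*
$$\Delta_{12}\log m_i=Z_1(y_1)^T\Gamma Z_2(y_2)+W_1(y_1)^T\Lambda W_2(y_2).\tag{3}$$

The proof is in Part 2 of the Appendix.

**Example 2 (Discrete and Semi-Continuous Responses):** If $Y_1$ has an atom, no statistic of it is nondegenerate normal, so $Z_1$ is empty. Self-compatibility then forces each of the two models to use the other variable only through a finite classification. This excludes, for every link, negative binomial, zero-inflated and ordinal regressions that use a count or continuous partner linearly. It also excludes two-part models whose normal part depends on the partner.

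The next two examples show that the assumptions matter.

**Example 3 (Two Conditional Exponential Models):** ZR's opening example uses rates $\theta_1y_2$ and $\theta_2y_1$. Both scores have the form $1/\theta-y_1y_2$, so the limits agree. The compatible function $e^{-\theta y_1y_2}$ is not integrable. Here there is no independence point.

**Example 4 (Known Uniform Margins):** Let $m_i=(1+\theta_iy_1y_2)/2$ on $[-1,1]$, with $|\theta_i|<1$. Then R1 and R2 hold and $r_B=\dim C_B=1$, so the pair is self-compatible. There are no intercepts, and (3) fails.

## 4 Generalized Linear Models

Let $L_i$ be the finite-dimensional space of linear predictors of model $i$. We assume that it contains the constants and is *hierarchical*: fixing any variable at any value maps $L_i$ into itself. The independence point has constant linear predictors. We consider two types of model.

*Type G.* The range of $Y_i$ is an infinite subset of $\mathbb R$, and
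$$m_i=\exp\{[y_i\phi-b(\phi)]/a(\delta)+c(y_i,\delta)\},\qquad\phi=\psi(\ell),\quad\ell\in L_i.$$
The function $\psi$ is analytic on an interval with $\psi'\ne0$, and $\delta$ is known or estimated.

*Type L.* The variable $Y_i$ has finitely many categories, at least two, and each baseline-category logit ranges over $L_i$. We take $y_i^*$ as the baseline and write $U_i$ for the span of the indicators of the other categories.

**Theorem 3.** *Two models of these types are self-compatible if and only if one of the following holds, where $L$ and $M$ denote spaces of functions of $v$.*

1. *Neither model uses the response of the other.*
2. *Both are normal linear regressions with estimated variances, and*
$$L_1=L\oplus\operatorname{span}(y_2),\qquad L_2=L\oplus\operatorname{span}(y_1).$$
3. *Both are logit models, with*
$$L_1=L\oplus(U_2\otimes M),\qquad L_2=L\oplus(U_1\otimes M),\qquad1\in M\subseteq L,$$
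*where $L$ is spanned by the indicators of a finite partition of the range of $v$.*

The proof is in Part 3 of the Appendix. Its sufficiency argument does not need weak association.

Thus two linear regressions must share all their other terms and contain no interaction with each other's response. Two logistic regressions must be fully stratified on the same strata. A single linear term in a continuous covariate destroys their agreement.

## 5 Multivariate Missing Data

### 5.1 Whole sequences

**Theorem 4.** *Theorem 1 holds for every $B$. If all $p$ models are of type G or L, the whole sequence is self-compatible if and only if the variables split into blocks that do not predict one another, and each block is one of the following.*

1. *A single variable.*
2. *Normal linear regressions with estimated variances, each having as its terms exactly an intercept and the other variables of the block.*
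3. *Logit models for $b\ge2$ variables, which either are all saturated in their $b-1$ predictors or, for $b\ge3$, all omit exactly the interaction of those $b-1$ predictors.*

For proof, see Parts 1 and 4 of the Appendix.

**Example 5 (Logistic Regression Sequences):** For $p$ binary variables, logistic regressions on all main effects are self-compatible exactly when $p\le3$. With all two-factor interactions added, they are self-compatible exactly when $p\le4$. ZR's Example 2 describes the latter sequence as separable for general $p$. It is not separable for $p\ge5$.

### 5.2 Strong association and correct models

Let $B$ contain all imputed variables, and drop the subscript. The failure of self-compatibility is not confined to weak association or to misspecified models.

**Theorem 5.** *Suppose that $C$ is a connected analytic submanifold and the sequence is not self-compatible. Then $r(\theta)>\dim C$ for all $\theta\in C$ outside a closed subset of measure zero. At every such $\theta$ the following hold.*

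1. *Let $\theta$ be a root of a continuously differentiable $\Psi$ with nonsingular Jacobian. Then some complete record, added with any sufficiently small positive weight, moves the root out of $C$.*
2. *Let the records $O_k$ be independent draws from a population whose conditionals are the $m_i(\theta_i)$, with values missing at random. Assume that complete records have a positive density, that the $\nu_i$ have full support, and that the scores are continuous in $y$. Suppose that $\bar u(O,\theta)$ has finite variance and that the sample root has the usual expansion*
$$\sqrt n(\widehat\theta_n-\theta)=-J^{-1}n^{-1/2}\sum_{k\le n}\bar u(O_k,\theta)+o_p(1).$$
*Then $\sqrt n\operatorname{dist}(\widehat\theta_n,C)$ converges in distribution to an almost surely positive limit.*

The proof is in Part 5 of the Appendix. In particular, $\widehat\theta_n$ is not asymptotically equivalent to the joint maximum likelihood estimate, or to any estimate with compatible values. This applies to ZR's correctly specified Poisson simulation. The two slopes have the same limit there, but their difference is of the same order as their standard errors.

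## 6 Discussion

Separability was introduced as a sufficient condition for a compatible limit. For models containing independence it is also necessary, and Theorem 3 lets an imputer check it pair by pair from the model formulas. Linking a categorical variable to a continuous one through a linear term already breaks it, as does using the square of another imputed continuous variable. Insisting on automatic compatibility would therefore rule out most of the flexibility for which the algorithm is used. This supports ZR's advice to choose the models for their fit.

The results have four limitations.

- They describe fixed points and do not assert that the iteration converges. Zou and Näf (2026) discuss this distinction and prove convergence under regularity conditions for nonparametric conditionals.
- Each subject misses at most one value. A sequence that fails here also fails to be automatically compatible over all missing data patterns, but our sufficiency proofs use the restriction.
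- Independence must be an interior point. This excludes reciprocal links with unbounded predictors.
- Each model is fitted by maximum likelihood. Doubly robust odds ratio estimates (Chen, 2007), for example, give two regressions a common slope by construction.

## Appendix

We use one observation repeatedly. Membership of a function in the span of finitely many linearly independent functions is expressed by the vanishing of determinants of point evaluations. If all the functions depend analytically on a parameter in a connected open set, membership on a nonempty open subset therefore implies membership throughout.

### Part 1: Proof of Theorem 1, for every $B$

**Lemma 1.** *Near $\theta_B^0$, the set $C_B$ lies in an analytic submanifold $\mathcal M$ defined by finitely many of the equations of Definition 1, with independent differentials. The tangent space of $\mathcal M$ at $\theta_B^0$ is contained in $I_B^{-1}\mathcal U_B(\theta^0)$, where $I_B=\operatorname{diag}(I_i)_{i\in B}$.*

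Proof: Define $\mathcal M$ by equations whose differentials at $\theta^0_B$ form a basis for the differentials of all the equations. Let $a$ be tangent to $\mathcal M$, and put $h_i=a_i^Tu_i(\cdot,\theta_i^0)$. Then $\Delta_{ij}(h_i-h_j)=0$.

In $L^2(f^0)$, let $D_ih=h-E(h\mid y_{[-i]})$. We have $D_iD_j(h_i-h_j)=0$ and $D_ih_i=h_i$, so $D_jh_i=D_ih_j$. Consider the Hoeffding (analysis of variance) decomposition. The component of $h_i$ indexed by a set $A$ vanishes if $i\notin A$, and it is the same for all $i\in A\cap B$. Summing these common components gives $h\in L^2(f^0)$ with $D_ih=h_i$ for all $i\in B$. Hence $E(hu_i)=E(h_iu_i)=I_ia_i$, and $I_Ba=E(hu_B)\in\mathcal U_B(\theta^0)$. ∎

*(a) implies (c).* Under (a), the $B$-equations in (2) involve only $\theta_B$. Let $J(w)$ be their Jacobian at the root, which is nonsingular for small $w$. By analyticity, $\theta_B(w)\in C_B$ for small $w$ of either sign.

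Let $r=r_B(\theta^0)$, and choose records $y^1,\ldots,y^r$ whose scores form a basis of $\mathcal U_B(\theta^0)$. Since
$$\partial\theta_B/\partial w_a=-J(w)^{-1}u_B(y^a,\theta_B(w)),$$
the map $w\mapsto\theta_B(w)$ is an immersion of dimension $r$ into $C_B\subseteq\mathcal M$. Lemma 1 gives $\dim\mathcal M\le r$. So $C_B=\mathcal M$ locally, and $w$ is a chart on some ball. Shrink the ball so that the $r$ scores stay independent on it.

Append any record $y$ to the list. At weight zero for $y$, the $r+1$ partial derivatives of the root are tangent to $\mathcal M$, and hence dependent. So $u_B(y,\theta_B(w))$ lies in the span of the other $r$ scores for small $w$, and by analyticity on the whole ball. Thus $r_B=r$ there.

*(c) implies (b).* Let $P$ be null, and let $F(\theta,w)$ be the left side of (2). Restrict $\theta_B$ to $C_B$. The scores at $r$ fixed records then form a basis matrix $U(\theta_B)$ of $\mathcal U_B(\theta)$. The vector $F_B$ is an integral of scores, so $F_B=U(\theta_B)c(\theta,w)$ with $c$ analytic and $c(\theta^0,0)=0$.

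The equations $c=0$ and $F_k=0$ for $k\notin B$ form a square system on $C_B\times\prod_{k\notin B}\Theta_k$. Its Jacobian at $(\theta^0,0)$ is injective, because that of $F$ is. The implicit function theorem gives a solution, and by local uniqueness it equals $\theta(w)$.

*(b) implies (a).* Take $P=P_0$.

For the main implication, note that under (c), Lemma 1 gives $C_B=\mathcal M$ locally, with tangent space $I_B^{-1}\mathcal U_B(\theta^0)$. The components of $u_i$ are linearly independent, so each projection $C_B\to\Theta_i$ is a submersion at $\theta_B^0$.

**Lemma 2.** *Let (c) hold for a pair $\{i,j\}$. For every compatible $(\theta_i,\theta_j)$ near the independence point there is $(\tilde\theta_i,\tilde\theta_j)$ such that $m_i(\tilde\theta_i)$ is free of $y_j$, $m_j(\tilde\theta_j)$ is free of $y_i$, and*
$$m_i(\theta_i)/m_j(\theta_j)\equiv m_i(\tilde\theta_i)/m_j(\tilde\theta_j).\tag{4}$$
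*The map $\theta\mapsto\tilde\theta$ is analytic and fixes the independence point.*

Proof: Write $C$ and $r$ for the pair, and define
$$\mathcal E(\theta)=\{(a_i,a_j):a_i^Tu_i\equiv a_j^Tu_j\}.$$
This is the kernel of the differential of $\log m_i-\log m_j$. By (c), it has constant dimension $e=d_i+d_j-r$ along $C$ and varies analytically. It is tangent to $C=\mathcal M$, because $\mathcal M$ is defined by linear functionals of $\log m_i-\log m_j$. Choose analytic vector fields $X_1,\ldots,X_e$ on $C$ that span it. Their flows preserve the function $m_i/m_j$.

Let $A_i=\{\theta_i:(\theta_i,\theta_j^0)\in C\}$. This is the set on which $\Delta_{ij}\log m_i=0$, or equivalently on which $m_i$ is free of $y_j$. As a fiber of a submersion, it is locally a manifold of dimension $r-d_j$. Define $A_j$ likewise. Then $A=A_i\times A_j$ lies in $C$ and has dimension $r-e$.

Suppose that $a\in\mathcal E(\theta^0)$ is tangent to $A$. Then $a_j^Tu_j=a_i^Tu_i$ is free of $y_j$ and has mean zero in $y_j$. It therefore vanishes, and $a=0$. Consequently, starting in $A$ and following the $e$ flows in turn defines a local analytic diffeomorphism $A\times\mathbb R^e\to C$. Let $\tilde\theta$ be the $A$-component of its inverse. ∎

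*(b) implies (d).* Property (b) passes to pairs in $B$, so (c) holds for $B$ and for each pair. Let $\theta_B\in C_B$ be near $\theta^0_B$, and let $f$ be given by (1). Then $f_{[-i]}=f/m_i$ is finite, and (4) gives
$$f_{[-i]}/m_j(\tilde\theta_j)=f_{[-j]}/m_i(\tilde\theta_i).$$
The right side is free of $y_j$. So $q_i^0f_{[-i]}$ is proportional in $y_j$ to $m_j(\tilde\theta_j)$ for every $j\in B\setminus\{i\}$, and in $y_i$ to $m_i(\theta_i^0)$. It thus corresponds to a point $\sigma_i(\theta_B)$ of
$$C_B^{(i)}=\{\theta_B\in C_B:\theta_i=\theta_i^0\},$$
where $\sigma_i$ is analytic and fixes $\theta_B^0$.

Apply this operation for each $i\in B$ in turn. By Tonelli's theorem it never changes the integral over $y_B$. The final function is $c(v)\prod_{i\in B}q_i^0$ with $c(v)$ finite. Hence $f$ is integrable.

Now consider the map $\theta_B\mapsto(\theta_i,\sigma_i(\theta_B))$ from $C_B$ to $\Theta_i\times C_B^{(i)}$. These manifolds have equal dimensions, by the submersion property. Suppose that the differential at $\theta_B^0$ annihilates $a$. Up to a factor depending on $v$ and $\theta$, we have $f_\theta=m_if_{\sigma_i(\theta)}/q_i^0$. So the derivative of $\log f_\theta$ along $a$ depends only on $v$. Each $a_j^Tu_j$ is then free of $y_j$, hence zero, and $a=0$.

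The map is therefore a local analytic diffeomorphism. Its inverse at $(\theta_i',\sigma_i(\theta_B))$ is the parameter of $m_i(\theta_i')f_{[-i]}$. This proves (d). It also shows that the new parameter is analytic in $(\theta_i',\theta_B)$, and equals $\theta_B$ when $\theta_i'=\theta_i$.

*(d) implies (a).* Let $B=\{1,\ldots,b\}$, and let $A_k'$ be the closed set of $\theta_k$ for which $m_k$ is free of $y_1,\ldots,y_{k-1}$. Replacing the conditionals of a joint member successively by $q_1^0,q_2^0,\ldots$ shows that it factors as $\prod_km_k(\tau_k)$, with $\tau_k\in A_k'$ near $\theta_k^0$. Conversely, each such product is a joint member: start from $\prod_kq_k^0$ and replace the conditionals in the order $b,\ldots,1$.

Use $P_0$. For small $w$, the log-likelihood $l_k$ of model $k$ is strictly concave on a fixed closed ball about $\theta_k^0$, with maximizer $\theta_k(w)$. Let $\widehat\tau_k$ maximize $l_k$ over the part of $A_k'$ in that ball. Then $\widehat\tau_k\to\theta_k^0$ as $w\to0$. So $\widehat f=\prod_km_k(\widehat\tau_k)$ maximizes the joint likelihood among all joint members near independence. Let $\widehat\theta_B$ be its parameter.

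Comparing $\widehat f$ with the joint member $m_i(\theta_i(w))\widehat f_{[-i]}$ gives $l_i(\theta_i(w))\le l_i(\widehat\theta_i)$. Hence $\theta_B(w)=\widehat\theta_B\in C_B$. ∎

### Part 2: Proof of Theorem 2

The first two steps adapt the classical link between finite-dimensional likelihood spaces and exponential families (Dynkin, 1951). They lead to a bilinear form like that of Arnold and Strauss (1991).

*Step 1: The exponential part of a response family.* Let $T_i(\eta)$ be the span of $1$ and the components of $\partial_\eta\log q_i(\cdot\mid\eta)$. By R2, these functions are independent for $\eta$ in a ball $H_i$ about $\eta_i^0$. Put
$$N_i=\bigcap_{\eta\in H_i}T_i(\eta).$$
By analyticity, a function lies in $N_i$ as soon as it lies in $T_i(\eta)$ on a nonempty open subset of $H_i$. Choose a vector $t_i$ such that $(1,t_i)$ is a basis of $N_i$ and $t_i(y_i^*)=0$.

There is an analytic vector field $X_b(\eta)$, linear in $b$, for which $X_b^T\partial_\eta\log q_i$ equals $b^Tt_i$ up to a constant in $y_i$. For $(\zeta,b)$ near $(\eta_i^0,0)$, follow it from $\zeta$ for unit time. This gives a point $\zeta_b$ with
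$$q_i(y_i\mid\zeta_b)=q_i(y_i\mid\zeta)\exp\{b^Tt_i(y_i)-K_i(\zeta,b)\}.\tag{5}$$
By normalization, $K_i(\zeta,\cdot)$ is the cumulant generating function of $t_i$. By (5), $K_i$ is analytic near $(\eta_i^0,0)$.

*Step 2: The odds ratio is bilinear.* By Part 1, $m_2(\theta_2)q_1(y_1\mid\eta)$ is a joint member whose parameter is analytic in $(\eta,\theta_2)$. Fix $(y_2,v)$. By R3, its conditional density of $Y_1$ satisfies
$$\log q_1(\cdot\mid\zeta)=\log q_1(\cdot\mid\eta)+\log m_2(y_2\mid\cdot,v,\theta_2)+\text{constant},\tag{6}$$
where $\zeta=\zeta(\eta,\theta_2)$ is analytic and $\zeta(\eta,\theta_2^0)=\eta$. In particular, $(\eta,\theta_2)\mapsto(\zeta,\theta_2)$ is a local diffeomorphism.

Differentiate (6) in $\theta_2$. Each component of $\partial\log m_2/\partial\theta_2$, as a function of $y_1$, lies in $T_1(\zeta)$ for an open set of $\zeta$, and hence in $N_1$. At $\theta_2^0$ the function $\log m_2$ is constant in $y_1$. Integration, analytic continuation and symmetry now give, for all parameter values,
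$$\log m_2(y_2\mid\cdot,v,\theta_2)\in N_1,\qquad\log m_1(y_1\mid\cdot,v,\theta_1)\in N_2.\tag{7}$$

Fix $v$ from now on. For compatible parameters, the common log odds ratio lies in $N_1$ as a function of $y_1$ and in $N_2$ as a function of $y_2$. It vanishes when $y_1=y_1^*$ or $y_2=y_2^*$. It therefore equals $t_1^TAt_2$ for a matrix $A$. Every $\theta_2$ near $\theta_2^0$ has a compatible partner, so $A=A(\theta_2)$ is defined and analytic near $\theta_2^0$, with $A(\theta_2^0)=0$.

*Step 3: A functional equation.* Take $\zeta$ from (6) at $y_2=y_2^*$. The first conditional of that joint member has logarithm
$$\log q_1(y_1\mid\zeta)+t_1(y_1)^TAt_2(y_2)-K_1(\zeta,At_2(y_2)).$$
By (7), $K_1(\zeta,At_2(\cdot))\in N_2$ for all $(\zeta,\theta_2)$ near $(\eta_1^0,\theta_2^0)$. By (5), $K_1(\zeta_b,z)=K_1(\zeta,b+z)-K_1(\zeta,b)$. Hence $K_1(\zeta,b+As)$ is affine in $s$ on the range $S$ of $t_2$.

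Choose an affine basis $s^0,\ldots,s^k$ from $S$, with barycentric coordinates $\lambda_a(s)$. Then
$$K_1(\zeta,b+As)=\sum_a\lambda_a(s)K_1(\zeta,b+As^a),\qquad s\in S.\tag{8}$$

*Step 4: Solving the equation.* Let $\mathcal I$ be the ideal of complex polynomials $R(\xi)$ such that $R(\partial_b)K_1\equiv0$ near $(\eta_1^0,0)$. Let $V$ be its complex zero set, and put
$$G=\{g\text{ real}:g^T\xi=0\text{ for all }\xi\in V\}.$$
We claim that $As$, for $s\in S$, takes finitely many values modulo $G$.

Expand
$$\Phi(\theta_2,s,\xi)=e^{\xi^TAs}-\sum_a\lambda_a(s)e^{\xi^TAs^a}$$
in powers of $\theta_2-\theta_2^0$. Since $A(\theta_2^0)=0$, each coefficient $R_\mu(s,\xi)$ is a polynomial. The corresponding Taylor coefficient of (8) states that $R_\mu(s,\partial_b)K_1=0$ for $s\in S$. Thus $R_\mu(s,\xi)=0$ for all $\xi\in V$ and $s\in S$. The same then holds for $s$ in the complex Zariski closure $\overline S$ of $S$. By analyticity in $\theta_2$, $\Phi=0$ for $\xi\in V$ and $s\in\overline S$.

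Fix $\theta_2$, $\xi\in V$ and an irreducible component $S'$ of $\overline S$. On $S'$ we have $e^{h}=h'$, where $h(s)=\xi^TAs$ and $h'$ is affine. By Chevalley's theorem, the image of $S'$ under a polynomial map is constructible. The image under $(h,h')$ lies in the graph of the exponential function, which has empty interior in $\mathbb C^2$. So some nonzero polynomial $R$ vanishes on that image. If $h$ were not constant on $S'$, then $h(S')$ would be cofinite in $\mathbb C$, and $R(z,e^z)\equiv0$. This is impossible.

Hence $A(s-s')\in G$ whenever $s,s'\in S$ lie in the same component. There are finitely many components, which proves the claim.

*Step 5: Normality and independence.* Let $g\in G$. By Hilbert's Nullstellensatz, $(g^T\xi)^n\in\mathcal I$ for some $n$. So $\tau\mapsto K_1(\zeta,\tau g)$ is a polynomial for every $\zeta$ near $\eta_1^0$. Marcinkiewicz's (1939) theorem states that a characteristic function of the form $\exp(\text{polynomial})$ has degree at most two. Therefore $g^Tt_1$ is normal. It is nondegenerate for $g\ne0$, since by R2 no nonconstant element of $T_1(\eta_1^0)$ is constant almost everywhere.

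Let $Z_1$ be a basis of $\{g^Tt_1:g\in G\}$. Let $W_1$ be a basis of the finite-valued functions in the span of $t_1$. These two spaces meet only in zero.

Under $q_1(\cdot\mid\zeta)$, let $p_w>0$ be the probabilities of the values of $W_1$, and let $\mu_w$ be the conditional laws of $Z_1$. By (5), for small $c$ the law proportional to $\sum_wp_we^{c^Tw}\mu_w$ is normal. Distinct normal laws are linearly independent, so only finitely many can occur. By continuity there is just one, say $\mu$. Then $\sum_wp_we^{c^Tw}(\mu_w-\mu)=0$ for all small $c$, which forces $\mu_w=\mu$. So $Z_1$ is independent of $W_1$. Construct $Z_2$ and $W_2$ in the same way. None of these statistics depends on $v$.

*Step 6: Conclusion.* Change bases so that $t_i=(Z_i,W_i,t_i')$. By Step 4, the rows of $A$ belonging to $W_1$ and $t_1'$ vanish outside the columns of $W_2$. By symmetry, the columns belonging to $W_2$ and $t_2'$ vanish outside the rows of $W_1$. Only the blocks $(Z_1,Z_2)$ and $(W_1,W_2)$ remain. This proves (3) for $\theta_i$ near $\theta_i^0$, and analyticity extends it to $\Theta_i$. ∎

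### Part 3: Proof of Theorem 3

*Sufficiency.* At a root, both regressions solve their complete-data score equations under the same completed-data distribution $Q$. By Theorem 1 it suffices to take $Q$ near $P_0$. We use only that the fits exist and are unique. In case 1 both log odds ratios vanish.

In case 2, let $(S_{ij})$ be the second moment matrix of the residuals of $(y_1,y_2)$ after least squares projection on $L$. Model 1 has slope $S_{12}/S_{22}$ and variance $\det S/S_{22}$. Its log odds ratio is $(S_{12}/\det S)(y_1-y_1^*)(y_2-y_2^*)$, which is symmetric in the two models.

In case 3, replace $v$ by its stratum $s$. All cells $(y_2,s)$ have positive mass, because model 2 has a unique finite fit. Put $\widetilde Q=m_1(y_1\mid y_2,s)Q(y_2,s)$, using the fitted $m_1$. The conditional of $Y_2$ under $\widetilde Q$ belongs to model 2. By construction and by the first score equation, $\widetilde Q$ and $Q$ have the same $(y_2,s)$ margin, the same $(y_1,s)$ margin and the same moments on $U_1\otimes U_2\otimes M$. They therefore give the same second score equation. So both fits are conditionals of $\widetilde Q$.

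*Necessity.* Suppose that the pair is self-compatible and case 1 fails. Every $\theta_i$ near $\theta_i^0$ has a compatible partner, so some common log odds ratio is nonzero and each model uses the other's response. Let $L_i^0$ consist of the functions in $L_i$ that depend only on $v$. By separability, the law of $Y_i$ given $v$ under a joint member belongs to model $i$, with linear predictors in $L_i^0$.

Suppose first that one model, say model 1, is of type G. For fixed $v$, a nonzero log odds ratio is $y_1-y_1^*$ times a function of $y_2$, so it has rank one. The rank of (3) is $\operatorname{rank}\Gamma+\operatorname{rank}\Lambda$, and $y_1$ is not finite-valued. Hence $\Lambda=0$, and $y_1-y_1^*$ is a linear combination of the components of $Z_1$. So $Y_1$ is normal. Also $Z_2$ is nonempty, so model 2 is of type G and $Y_2$ is normal too.

For fixed $\delta$, changing $\phi$ tilts a normal law. The variance is therefore constant and the mean is affine in $\phi$. The log odds ratio is affine in $y_2$, because model 2 is of type G. So $\psi(\ell^0+\epsilon h)$ is affine in $y_2$ for all $h\in L_1$ and small $\epsilon$, where $\ell^0$ is the null intercept. Differentiating in $\epsilon$ shows that $\psi^{(n)}(\ell^0)h^n$ is affine in $y_2$ for all $n\ge1$. It follows that every $h$ has the form $h_0(v)+h_1(v)y_2$, and that $\psi$ is affine. Both models are thus normal linear regressions.

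For a joint member with slope $h_1(v)$,
$$\operatorname{Var}(Y_1\mid v)=\sigma_1^2+h_1(v)^2\operatorname{Var}(Y_2\mid v).$$
Both variances given $v$ are constant, since these laws belong to the models. So $|h_1|$ is constant for every $h\in L_1$. Also $\sigma_1^2$ cannot be a known constant, since the left side exceeds it when $h_1\ne0$.

Hierarchy gives $y_2\in L_1$. Therefore $|h_1+\epsilon|$ is constant for every $\epsilon$, and $h_1$ is constant. Hence $L_1=L_1^0\oplus\operatorname{span}(y_2)$, and likewise for $L_2$. Finally, combine a margin of $Y_1$ having mean $\mu\in L_1^0$ with a conditional of $Y_2$ having mean $\alpha+\beta y_1$, where $\beta\ne0$. Then $\alpha+\beta\mu\in L_2^0$. So $L_1^0\subseteq L_2^0$, and symmetry gives case 2.

Now suppose that both models are of type L. By hierarchy $L_1=L_1^0\oplus L_1'$, where $L_1'$ consists of the elements vanishing at $y_2=y_2^*$. Define $L_2'$ similarly. The two models produce the same space of log odds ratios, so $U_1\otimes L_1'=U_2\otimes L_2'$. This space is invariant under all linear maps of $U_1$ and of $U_2$. It therefore equals $U_1\otimes U_2\otimes M$ for some nonzero $M$. Hierarchy gives $1\in M\subseteq L_1^0\cap L_2^0$.

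Let $e_i$ be the indicator of a nonbaseline category of $Y_i$. For small $\gamma$ and small $\ell\in L_1^0$, consider the joint member proportional to
$$q_1^0q_2^0\exp\{e_1\ell(v)+\gamma e_1e_2\}.$$
Put $\kappa(s)=\log(1-\pi+\pi e^s)$, where $\pi$ is the mean of $e_1$ under $q_1^0$. Up to a constant, the marginal logit of the category $e_2$ is $\kappa(\ell+\gamma)-\kappa(\ell)$, and it lies in $L_2^0$. Hence $\kappa'(\ell)\in L_2^0$.

Take $\ell=c+\epsilon h$ and differentiate in $\epsilon$. This gives $\kappa^{(n+1)}(c)h^n\in L_2^0$. Since $\kappa$ is not a polynomial, $h^n\in L_2^0$ for all $h\in L_1^0$ and $n\ge1$. By symmetry $L_1^0=L_2^0$, and this space is closed under squares and hence under products. A finite-dimensional algebra of real functions containing the constants is spanned by the indicators of a finite partition. This is case 3. ∎

### Part 4: Proof of Theorem 4

The first assertion was proved in Part 1. A sequence is self-compatible exactly when each pair is. The listed blocks satisfy Theorem 3 pair by pair, so it remains to prove necessity.

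Write $i\sim j$ if $L_i$ involves $y_j$. By Theorem 3 this relation is symmetric and joins only models of the same type. If $i\sim j$ and $L_i$ involves a third variable $y_k$, then the shared space $L$ involves $y_k$, so $j\sim k$. The variables therefore split into blocks within which all pairs are related.

In a normal block, $L_i$ contains each other variable of the block, and each of its elements has a constant slope in that variable. This gives case 2.

In a logit block of size $b$, $L_i$ contains $U_k$ for every other $k$ in the block. For each pair $\{i,j\}$, the algebra $L$ thus contains all functions of the remaining $b-2$ variables. So $L_i$ consists of all lower-order terms together with a subspace $L_i^{\rm top}\subseteq\bigotimes_{k\ne i}U_k$. By Theorem 3, the space $U_i\otimes L_i^{\rm top}$ is the same for every $i$. It is then invariant under all linear maps of every factor, so it is zero or the full tensor product. For $b=2$ it is nonzero because the two variables are related. This gives case 3. ∎

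### Part 5: Proof of Theorem 5

Lemma 1 gives $\dim C\le r(\theta^0)$, and $r$ is lower semicontinuous. If $r\le\dim C$ throughout $C$, then (c) of Theorem 1 would hold, contrary to assumption. So some determinant of score values of order $\dim C+1$ is an analytic function on $C$ that is not identically zero. Its zero set is closed and has measure zero. Outside it, $r(\theta)>\dim C$.

For part 1, adding a record $y$ moves the root with initial velocity $-J^{-1}u(y,\theta)$, where $J$ is the Jacobian. These vectors span a space of dimension $r(\theta)$. At least one of them is not tangent to $C$.

For part 2, $\bar u(O,\theta)$ has mean zero, because the models are correct and the values are missing at random. It takes values in $\mathcal U(\theta)$. A linear relation among its components that holds almost surely holds for almost all complete records, and by continuity for all of them. Its covariance matrix therefore has rank $r(\theta)$.

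So $\sqrt n(\widehat\theta_n-\theta)$ converges to a centered normal vector whose covariance has rank greater than $\dim C$. The quantity $\sqrt n\operatorname{dist}(\widehat\theta_n,C)$ converges in distribution to the distance from this vector to the tangent space of $C$ at $\theta$. That distance is almost surely positive. ∎
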